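# Density estimators without smoothing for non-contracting and non-invertible autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fit a first-order nonlinear autoregression and drive the fitted recursion with the discrete empirical distribution of the residuals. We prove that, with probability tending to one, this chain has exactly one stationary law, that this law has a density, and that the density is $L_1$-consistent for the true stationary density. The autoregression function need not be a contraction or one-to-one. It must be smooth with bounded derivatives, satisfy a drift condition, have slope bounded away from zero at infinity, and have only critical points of finite order. The Lyapunov exponent must be non-zero but may be positive. The innovation density must be positive, continuous, of bounded variation, and have all moments. For a known autoregression function we find the exact rate. It is $n^{-1/2}$ without critical points, $(\log n/n)^{1/2}$ with quadratic ones, and $n^{-1/\kappa}$ if the highest order of a critical point is $\kappa\ge3$.

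*AMS 2020 subject classifications.* 62G07, 62G09, 62M05, 37H15.

*Key words and phrases.* Plug-in estimator, residual bootstrap, stationary density, critical point, Lyapunov exponent, functional central limit theorem.

## 1. Introduction

Convolution structure makes a density easier to estimate. Schick and Wefelmeyer (2004) convolve kernel estimators to estimate the density of a sum $u_1(X_1)+\dots+u_m(X_m)$, and obtain the rate $n^{-1/2}$ together with functional central limit theorems; see also Frees (1994) and Giné and Mason (2007). For stationary densities of time series the same rate is obtained by Schick and Wefelmeyer (2007) in linear models, and by Kim, Zhang and Wu (2015) and Truquet (2019) in nonlinear ones. Chang and Politis (2011) apply a kernel estimator to a long bootstrap series. Franke, Kreiss, Mammen and Neumann (2002) prove convergence of the stationary density of a bootstrap process whose innovations are drawn from an estimated density.

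All these estimators involve smoothing. For a sum of $m$ terms this is unavoidable, since plugging in the empirical distribution gives a law with at most $n^m$ atoms. An autoregression accumulates infinitely many innovations, so one may ask whether the model does the smoothing by itself.

This is a question about stationary laws of finitely many random maps. For one-to-one contractions, absolute continuity for typical parameters can be studied by the transversality method; see Solomyak (1995), Peres and Schlag (2000), and Bárány, Simon, Solomyak and Śpiewak (2022). Brown, Lee, Obata and Ruan (2024) and DeWitt and Dolgopyat (2025) treat diffeomorphisms that preserve volume, or nearly do. Nonlinear autoregressions, however, may expand and fold, and they may have critical points, at which mass piles up. Goverse and Kleptsyn (2026) show that smooth non-invertible random systems can even have atomic stationary laws without a common invariant measure. We allow expansion, folding and critical points.

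Let $Y_0,\dots,Y_n$ be stationary observations from
$$Y_t=r_\vartheta(Y_{t-1})+X_t,$$
with i.i.d. innovations $X_t$, independent of the past, that have law $P$ and density $f$. We make three assumptions.

**(R)** The map $(\tau,y)\mapsto r_\tau(y)$ is infinitely differentiable for $\tau$ in a Euclidean ball $\Theta$ around $\vartheta$. Each $y$-derivative of positive order is bounded, uniformly in $\tau$. For some $0<\rho<1$ and $c,C>0$,
$$|r_\tau(y)|\le\rho|y|+C,\qquad |\partial_\tau r_\tau(y)|+|\partial_\tau r_\tau'(y)|\le C(1+|y|),\qquad \inf_{|y|\ge C}|r'_\tau(y)|\ge c .$$
There is an integer $\kappa$ such that $r_\vartheta',\dots,r_\vartheta^{(\kappa)}$ have no common zero. We take the least such $\kappa$ and put $\bar\kappa=\max(\kappa,2)$.

**(F)** The density $f$ is positive, continuous, of bounded variation, and has moments of all orders.

Under these conditions the chain has a unique stationary density $g$.

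**(L)** The Lyapunov exponent $\chi=\int\log|r_\vartheta'(y)|\,g(y)\,dy$ is not zero.

Let $\hat\vartheta$ be any $n^{1/2}$-consistent estimator, and let $\hat P$ be the empirical law of the residuals $\hat X_j=Y_j-r_{\hat\vartheta}(Y_{j-1})$. The *bootstrap chain* is $Z_t=r_{\hat\vartheta}(Z_{t-1})+\xi_t$, with $\xi_t$ drawn independently from $\hat P$. Although its transitions are discrete, we show that with probability tending to one it has a unique stationary law, and that this law has a density $\hat g$. Thus $\hat g$ is the probability density that solves
$$\hat g(y)=\frac1n\sum_{j=1}^n\ \sum_{z:\,r_{\hat\vartheta}(z)=y-\hat X_j}\frac{\hat g(z)}{|r'_{\hat\vartheta}(z)|}$$
almost everywhere. It contains no kernel and no bandwidth.

Section 2 bounds the characteristic function of the bootstrap chain on paths with typical derivative. This is a transversality argument with the residuals as parameters. Section 3 shows by induction over scales that the other paths are rare. Sorting returns to the critical points by their depth is an idea from Jakobson (1981) and Benedicks and Carleson (1985); for transversality restricted to typical orbits, compare Tsujii (2005). In Section 4 we prove that
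$$\|\hat g-g\|_1=O_p(n^{-1/\bar\kappa+\varepsilon})\quad\text{for every }\varepsilon>0 .$$
In Section 5 we take $\vartheta$ known and find the exact rate. In that case $\hat g$ is $n^{1/2}$-consistent in $L_1$ if and only if $r_\vartheta$ has no critical point.

## 2. Bounds for characteristic functions

Conditions (R), (F) and (L) are in force throughout. Put $W(y)=1+|y|$. For $\tau\in\Theta$ and a law $Q$, the *$(\tau,Q)$-chain* is $Z_t=r_\tau(Z_{t-1})+\xi_t$ with i.i.d. $\xi_t$ of law $Q$. We write $P_y$ and $E_y$ for this chain started at $y$, and $\Pr$ and $E$ for the data. We often drop the index $\tau$. Constants $c,C$ may change from line to line. Fix a bound $\Lambda\ge2$ for $|r_\tau'|$ and $|r_\tau''|$.

We need two elementary facts. After shrinking $\Theta$, we can cover $[-C,C]$ by finitely many intervals on each of which one of $r_\tau',\dots,r_\tau^{(\kappa)}$ is bounded away from zero. By Rolle's theorem and van der Corput's sublevel estimate, there is an integer $d$ such that $r_\tau$ has at most $d$ intervals of monotonicity and, for small $\delta$,
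$$\{|r_\tau'|\le\delta\}\text{ is a union of at most $d$ intervals of length at most }C\delta^{1/(\bar\kappa-1)}.\tag{2.1}$$
These intervals lie in a fixed compact set. Since $g\le\|f\|_\infty$, the exponent $\chi$ is finite.

Secondly, if $\Gamma$ is monotone between $z$ and $z'$ and $|\Gamma''|\le M$, then
$$|\Gamma(z)-\Gamma(z')|<\frac{\Gamma'(z)^2}{4M}\quad\text{implies}\quad|z-z'|\le\frac{2|\Gamma(z)-\Gamma(z')|}{|\Gamma'(z)|}.\tag{2.2}$$
Indeed, $|\Gamma'|\ge|\Gamma'(z)|/2$ within distance $|\Gamma'(z)|/(2M)$ of $z$.

Let $\lambda_0=\log|r'|$ and $\lambda_1=\frac12\log(r'^2+\alpha^2)$. Here $\alpha\in(0,1)$ is so small that $|\int\lambda_1g-\chi|<|\chi|/10$ at $\tau=\vartheta$. Choose a smooth $\psi$ with values in $[0,1]$ such that $\psi(u)=1$ for $|u-\chi|\le|\chi|/3$ and $\psi(u)=0$ for $|u-\chi|\ge|\chi|/2$, including $u=-\infty$. The weight
$$\Psi(z_0,\dots,z_{\ell-1})=\psi\Big(\frac1\ell\sum_{t<\ell}\lambda_0(z_t)\Big)\,\psi\Big(\frac1\ell\sum_{t<\ell}\lambda_1(z_t)\Big)$$
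selects the typical paths. With $C_0=\log\Lambda+2|\chi|$, it follows from $\Psi\ne0$ and $|r'|\le\Lambda$ that
$$e^{-C_0\ell}\le\prod_{s\le i<t}|r'(z_i)|\le e^{C_0\ell},\qquad 0\le s\le t\le\ell.\tag{2.3}$$

For $x\in\mathbb R^\nu$ and a word $w\in\{1,\dots,\nu\}^\ell$, consider the path $z_0=y$, $z_t=r(z_{t-1})+x_{w_t}$. Denote its weight by $\Psi_w(x)$ and its end point $z_\ell$ by $Z_w(x)$. With $e_1,\dots,e_\nu$ the unit vectors,
$$\nabla Z_w=\sum_{t=1}^\ell a_te_{w_t},\qquad a_t=\prod_{t\le i<\ell}r'(z_i).$$
The first lemma says that few typical words share a gradient.

**Lemma 1.** *Let $\varepsilon_\ell=e^{-(C_0+1)\ell}$. For all large $\ell$, all $\nu,\tau,y$, and all $x,v\in\mathbb R^\nu$, the proportion of words with $\Psi_w(x)\ne0$ and $|\nabla Z_w(x)-v|\le2\varepsilon_\ell$ is at most $e^{C\ell}\nu^{-c\ell}\max_jW(x_j)$.*

*Proof.* Read the positions $1,\dots,\ell$ forwards if $\chi>0$ and backwards if $\chi<0$. The words "before" and "after" refer to this order. Put $\beta=|\chi|/4$, and call a position $t$ *dominant* if $|a_s|\le e^{-\beta|s-t|}|a_t|$ for all $s$ after $t$.

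We use the lemma of Pliss (1972). If $b_1,\dots,b_\ell\le M$ have sum at least $2\beta\ell$, then at least $\beta\ell/M$ indices $t$ satisfy $b_s+\dots+b_t\ge\beta(t-s+1)$ for all $s\le t$. These indices are the record times of the partial sums of $b_i-\beta$. If $\chi>0$, apply this to the numbers $\lambda_0(z_{\ell-1}),\dots,\lambda_0(z_0)$, which are at most $\log\Lambda$. If $\chi<0$, apply it to $-\lambda_1(z_0),\dots,-\lambda_1(z_{\ell-1})$, which are at most $\log(1/\alpha)$, and use $\lambda_0\le\lambda_1$. In both cases a word with $\Psi_w\neq0$ has at least $2k$ dominant positions, where $k=\lceil c\ell\rceil$.

Next we divide the words to be counted into at most $e^{C\ell}\max_jW(x_j)$ classes with the following property:

(∗) If two words of a class agree before position $t$, then their coefficients $a_s$ differ by at most $\varepsilon_\ell$ for $s=t$ and for all $s$ before $t$.

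If $\chi>0$, classify by the value of $a_1$ to precision $e^{-C_0\ell}\varepsilon_\ell$. The two paths share $z_0,\dots,z_{t-1}$, and $a_s=a_1/\prod_{1\le i<s}r'(z_i)$. So (∗) follows from (2.3).

If $\chi<0$, classify by the intervals of monotonicity that contain $z_0,\dots,z_{\ell-1}$, and by $z_\ell$ to precision $e^{-C'\ell}$. All end points lie in an interval of length $e^{C\ell}\max_jW(x_j)$, which bounds the number of classes. Apply (2.2) to $r$, step by step backwards along the common letters. For $C'$ large, (2.3) shows that the points $z_t,\dots,z_\ell$ of the two paths differ by at most $2^\ell e^{(C_0-C')\ell}$. This gives (∗) for $C'$ large.

Choose $N_0$ with $\sum_{i>N_0}e^{-\beta i}\le1/4$. Call a position *repeated* if its letter occurs again in the $N_0$ positions after it. Revealing the letters against the reading order shows that the proportion of words with at least $k$ repeated positions is at most $2^\ell(N_0/\nu)^k$. Every remaining word has a set $J$ of $k$ dominant positions that are not repeated. Refine the classes by fixing $J$, at the cost of a factor $2^\ell$.

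Now fix a class, a position $t\in J$, and the letters before $t$. Let $V(w)$ be the sum of $a_se_{w_s}$ over $t$ and the positions after it. The $\ell_1$-norm of $V(w)$ is at most $C|a_t|$, and its coordinate $w_t$ is at least $\frac34|a_t|$ in absolute value.

Fix one such word $w^0$, with coefficient $a_t^0$. By (∗) and the condition on the gradient, $V(w)$ and $V(w^0)$ differ in each coordinate by at most $(\ell+4)\varepsilon_\ell\le|a_t^0|/8$, and $|a_t|\ge\frac78|a_t^0|$. Hence coordinate $w_t$ of $V(w^0)$ is at least $|a_t^0|/2$ in absolute value. This leaves at most $2C$ choices for $w_t$. The class therefore has at most $(2C)^k\nu^{\ell-k}$ words. Summing over the classes proves the lemma. □

For the $(\tau,Q)$-chain define the sub-probability measure
$$\sigma_{\ell,y}(I)=E_y\big[\Psi(Z_0,\dots,Z_{\ell-1})\,\mathbf 1(Z_\ell\in I)\big],$$
and let $\varphi_{\ell,y}$ be its characteristic function. We are interested in the bound
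$$|\varphi_{\ell,y}(\omega)|\le e^{-B\ell}\quad\text{for }|y|\le e^\ell\text{ and }e^{C_1\ell}\le|\omega|\le e^{B\ell}.\tag{2.4}$$

**Lemma 2.** *There is a constant $C_1\ge1$ such that, for every $B>C_1$,*
$$\lim_{\ell_0\to\infty}\liminf_{n\to\infty}\Pr\big(\text{the bootstrap chain satisfies (2.4) for all }\ell\ge\ell_0\big)=1 .$$

*Proof.* We start with a mean square bound. Let $\nu\le2\ell$, let $0\le b_w\le2^\ell$, and put
$$H(x)=\nu^{-\ell}\sum_wb_w\Psi_w(x)e^{i\omega Z_w(x)},\qquad q(x)=\prod_{j=1}^\nu(1+x_j^2)^{-2}.$$
We claim that for a suitable $C_1$, all large $\ell$, all $|\omega|\ge e^{C_1\ell}$ and every $N$,
$$\int|H|^2q\,dx\le e^{C\ell}\big(\nu^{-c\ell}+C_Ne^{-N\ell}\big),\tag{2.5}$$
where $C$ and $c$ do not depend on $N$.

The left side is at most $4^\ell$ times the average over $w,w'$ of $|\int e^{i\omega\Phi}\Psi_w\Psi_{w'}q\,dx|$, where $\Phi=Z_w-Z_{w'}$. By the chain rule and induction, each partial derivative of $z_t$ of order $j\ge1$ is at most $C_j(2\Lambda)^{jt}$ in absolute value. Together with (2.3), this bounds the derivatives of order $j$ of $\Phi$ and $\Psi_w\Psi_{w'}$ by $C_je^{Cj\ell}$, with $C$ independent of $j$. Those of $q$ are bounded by $C_jq$.

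Split the integral with a smooth function of $|\nabla\Phi|^2/\varepsilon_\ell^2$ into parts supported on $|\nabla\Phi|\le2\varepsilon_\ell$ and on $|\nabla\Phi|\ge\varepsilon_\ell$. Lemma 1, applied for fixed $x$ and $w'$, bounds the average of the first parts by $e^{C\ell}\nu^{-c\ell}$. In the second part, integrate by parts $N$ times with the operator $(i\omega)^{-1}|\nabla\Phi|^{-2}\nabla\Phi\cdot\nabla$. Since $\nu\le2\ell$, the result is at most $C_Ne^{C\ell}(e^{C\ell}/|\omega|)^N$. Taking $C_1=C+1$ gives (2.5).

We now pass to the residuals. Let $\Theta_n$ be the ball of radius $n^{-1/2}\log n$ around $\vartheta$, and let $X_j(\tau)=Y_j-r_\tau(Y_{j-1})$. Let $\Omega_n$ be the event that
$$\max_j\sup_{\tau\in\Theta_n}|X_j(\tau)-X_j|\le1,\qquad\frac1n\sum_{j=1}^n\big(W(X_j)+W(Y_{j-1})\big)\le C .$$
Since $Y_0$ has all moments, $\Pr(\Omega_n)\to1$ for $C$ large. Also $\Pr(\hat\vartheta\in\Theta_n)\to1$.

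Fix $\tau\in\Theta_n$, $y$ and $\omega$, and let $Q$ be the empirical law of the $X_j(\tau)$. Then $\varphi_{\ell,y}(\omega)$ is an average over the words in $\{1,\dots,n\}^\ell$. Put $\nu=\min(n,2\ell)$. We write this as an average, over the subsets $S\subset\{1,\dots,n\}$ of size $\nu$, of sums $H(x_S)$ with $x_S=(X_j(\tau))_{j\in S}$. If $\nu=n$, take $b_w=1$. Otherwise a word with $j$ distinct letters lies in a proportion $(\nu)_j/(n)_j$ of the subsets, where $(n)_j=n!/(n-j)!$. We therefore take
$$b_w=(\nu/n)^\ell\,(n)_j/(\nu)_j\le(\nu/n)^\ell(2n/\nu)^j\le2^\ell .$$

Given the past, $X_j(\tau)$ has a translate of $f$ as density. So $x_S$ has a density bounded by $\|f\|_\infty^\nu$. Moreover $E[\mathbf 1_{\Omega_n}/q(x_S)]\le C^\nu$, because the $X_j$ are independent. The Cauchy–Schwarz inequality gives
$$E\big[\mathbf 1_{\Omega_n}|H(x_S)|\big]\le C^\nu\Big(\int|H|^2q\,dx\Big)^{1/2}.$$
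By (2.5), for every $B'$ we have $E[\mathbf 1_{\Omega_n}|\varphi_{\ell,y}(\omega)|]\le e^{-B'\ell}$ as soon as $\min(\ell,n)$ is large enough.

It remains to make this uniform. On $\Omega_n$ and in the range (2.4), the derivative in $(\tau,y,\omega)$ of the term belonging to a word $w$ is at most $e^{C_B\ell}\sum_t(W(X_{w_t})+W(Y_{w_t-1}))$. Averaging over $w$ and increasing $C_B$, we see that $\varphi_{\ell,y}(\omega)$ is Lipschitz in $(\tau,y,\omega)$ with constant $e^{C_B\ell}$. It therefore suffices to have the bound $e^{-B\ell}/2$ on a net of $e^{C_B'\ell}$ points. Take $B'=B+C'_B+1$. By Markov's inequality, the probability that $\Omega_n$ occurs and this bound fails is at most $2e^{-\ell}$. Now sum over $\ell\ge\ell_0$. □

## 3. Returns to the critical points

Fix $B=C_1+5\log d+3$, an integer $A\ge32$, and $\ell_0$. Call $(\tau,Q)$ *$\eta$-admissible* if (2.4) holds for all $\ell\ge\ell_0$ and
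$$|\tau-\vartheta|+\|F_Q-F_P\|_1\le\eta\le1,\qquad\int x^{2A}\,dQ\le1+\int x^{2A}\,dP,$$
where $F_Q$ is the distribution function of $Q$. This section concerns a fixed admissible chain. Constants may depend on $A$ and $\ell_0$, but not on the chain. Since $f$ is bounded, $\|F_Q-F_P\|_\infty\le C\eta^{1/2}$.

The drift condition gives
$$W(Z_t)\le\rho^tW(y)+C\sum_{i=1}^t\rho^{t-i}W(\xi_i),\qquad E_yW(Z_t)\le\rho^tW(y)+C.\tag{3.1}$$
Let $T$ be the transition operator of the true chain, acting on signed measures, and let $\|u\|_W=\int W\,d|u|$. Compact sets are small because $f$ is continuous and positive. By Meyn and Tweedie (1993, Chapter 16), there is a $\gamma<1$ with
$$\|T^ju\|_W\le C\gamma^j\|u\|_W\quad\text{whenever $u$ has total mass zero.}\tag{3.2}$$

It follows that for each $\varepsilon>0$ there are $j_0$ and $\eta$ such that every $\eta$-admissible chain satisfies
$$\Big|E_y\phi(Z_j)-\int\phi g\Big|\le\varepsilon W(y),\qquad j\ge j_0,\tag{3.3}$$
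for all $\phi$ with supremum norm and Lipschitz constant at most one. For $j=j_0$, use (3.2) and a coupling with the true chain, under which the expected distance after $j_0$ steps is at most $C\Lambda^{j_0}\eta W(y)$. For larger $j$, apply this to the last $j_0$ steps and use (3.1).

The function $\log|r'|$ need not be bounded, so (3.3) does not show that most paths are typical. We must also control the *depth* $D(z)=\log(\Lambda/|r'(z)|)\in[0,\infty]$. For this we use the concentration function
$$p(m)=\sup\big\{P_y(Z_m\in I)/W(y):\ y\in\mathbb R,\ I\text{ an interval of length at most }e^{-m^4}\big\}.$$
Put $M=1+\|f\|_\infty\sup_{m\ge1}m^Ae^{-m^4}$. Our aim is to prove $p(m)\le Mm^{-A}$.

Suppose this is known for $m\le\ell$. Then
$$P_y(D(Z_t)\ge u)\le CW(y)u^{-A/4}\quad\text{for }1\le u\le\min(t,\ell)^4 .\tag{3.4}$$
For bounded $u$ this is trivial. For large $u$, (2.1) covers $\{D\ge u\}$ by $d$ intervals of length $e^{-m^4}$, where $m=\lfloor(u/(2\bar\kappa))^{1/4}\rfloor$. Apply the bound for $p(m)$ to the last $m$ steps and use (3.1).

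Write $\Psi^*_\ell=\Psi(Z_\ell,\dots,Z_{2\ell-1})$.

**Lemma 3.** *There are $\eta,\ell_1$ and $C$ with the following property. If the chain is $\eta$-admissible, $\ell\ge\ell_1$, and $p(m)\le Mm^{-A}$ for $m\le\ell$, then*
$$E_y(1-\Psi_\ell^*)\le CW(y)\,\ell^{1-A/16}.$$

*Proof.* Let $j=\lfloor\ell^{1/4}\rfloor$, and let $t$ range over $\ell\le t<2\ell$. By (3.4), all $D(Z_t)$ are below $j$, except with probability at most $CW(y)\ell^{1-A/16}$. We may therefore replace $\lambda_0$ by $\tilde\lambda_0=\log\Lambda-\min(D,j)$.

Let $\varepsilon>0$. For a large fixed $u_0$ and $j\ge u_0$, (3.4) gives
$$E_z\big[\min(D(Z_j),j)-\min(D(Z_j),u_0)\big]\le CW(z)\int_{u_0}^\infty u^{-A/4}\,du\le\varepsilon W(z)/2 .$$
The functions $\log\Lambda-\min(D,u_0)$ and $\lambda_1$ are bounded and Lipschitz. Their integrals against $g$ are within $|\chi|/10$ of $\chi$ if $u_0$ is large and $\tau$ is near $\vartheta$. Hence (3.3) gives, for large $\ell$ and small $\eta$,
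$$|E_z\phi(Z_j)-\chi|\le|\chi|/10+\varepsilon W(z),\qquad\phi\in\{\tilde\lambda_0,\lambda_1\}.$$

Sort the terms of $\sum_t\big(\phi(Z_t)-E_y[\phi(Z_t)\mid Z_{t-j}]\big)$ by the residue of $t$ modulo $j$. This gives $j$ martingales, each with at most $2\ell/j$ increments bounded by $Cj$. By Azuma's inequality the sum is at most $|\chi|\ell/10$ in absolute value, except with probability at most $2j\exp(-c\ell^{1/4})$.

By (3.1),
$$\sum_tW(Z_{t-j})\le C\rho^{\ell/2}W(y)+C\sum_{i\le2\ell}W(\xi_i).$$
Rosenthal's inequality for the moment of order $2A$ shows that this is at most $C'\ell$, except with probability at most $C\ell^{-A}+\rho^{\ell/2}W(y)$. Here $C'$ does not depend on $\varepsilon$. Take $\varepsilon=|\chi|/(10C')$. Outside the exceptional events, both averages in the definition of $\Psi_\ell^*$ are within $3|\chi|/10$ of $\chi$, so that $\Psi_\ell^*=1$. □

Lemma 3 derives typical behavior from a concentration bound. The next lemma derives, from typical behavior, a concentration bound on a finer scale.

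**Lemma 4.** *If $\eta$ is small enough, every $\eta$-admissible chain satisfies $p(m)\le Mm^{-A}$ for all $m\ge1$.*

*Proof.* Let $I$ have length at most $e^{-m^4}$. Conditioning on $Z_{k-1}$ gives
$$P_z(Z_k\in I)\le\theta_m:=\|f\|_\infty e^{-m^4}+C\eta^{1/2},\qquad k\ge1.\tag{3.5}$$
Thus, whatever $m_0$ is, the assertion holds for $m\le m_0$ if $\eta$ is small.

Now let $m>m_0$ and assume the assertion for all smaller values. Put $\ell=\lfloor m/4\rfloor$ and $u_k=m^4/(5k^2)$. Let $\mathcal D$ be the event that $D(Z_{m-k})\ge u_k$ for some $1\le k\le m-2\ell$. Then
$$P_y(Z_m\in I)\le E_y[1-\Psi_\ell^*;\,Z_m\in I]+P_y(\mathcal D,\,Z_m\in I)+E_y[\Psi_\ell^*;\,\mathcal D^c,\,Z_m\in I].\tag{3.6}$$

For the first term, apply the induction hypothesis to the last $\ell$ steps. Since $m-\ell\ge3\ell$, (3.1) and Lemma 3 bound this term by
$$M\ell^{-A}E_y\big[(1-\Psi^*_\ell)(\rho^\ell W(Z_{2\ell})+C)\big]\le CW(y)m^{-A}\big(\rho^\ell+\ell^{1-A/16}\big).$$

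For the second term, (3.4) with $u=\min(u_k,\ell^4)$ gives
$$P_y(D(Z_{m-k})\ge u_k)\le CW(y)m^{-A}k^{A/2}.$$
On this event $Z_{m-k}$ lies in a fixed compact set. By the induction hypothesis and (3.5), the conditional probability of $Z_m\in I$ is then at most $\min(Ck^{-A},\theta_m)$. So the second term is at most
$$CW(y)m^{-A}\sum_{k\ge1}k^{A/2}\min(Ck^{-A},\theta_m).$$
By dominated convergence, the series tends to zero with $\theta_m$.

For the third term, condition on $\xi_{2\ell+1},\dots,\xi_m$. Then $Z_m=\Gamma(Z_{2\ell})$, where $\Gamma$ has at most $d^m$ intervals of monotonicity and $|\Gamma''|\le e^{Cm}$. Since $\sum_ku_k<m^4/3$, we have $|\Gamma'(Z_{2\ell})|\ge e^{-m^4/3}$ on $\mathcal D^c$. For $m_0$ large, (2.2) therefore confines $Z_{2\ell}$ to at most $d^m$ intervals of length $e^{-B\ell}$. These intervals depend only on $I$ and the conditioning variables.

For such an interval $I'$ and $|z|\le e^\ell$, Esseen's concentration inequality and (2.4) give
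$$\sigma_{\ell,z}(I')\le Ce^{-B\ell}\int_{|\omega|\le e^{B\ell}}|\varphi_{\ell,z}(\omega)|\,d\omega\le Ce^{(C_1-B)\ell}.$$
Use this with $z=Z_\ell$. Since $m\le5\ell$, the choice of $B$ bounds the third term by
$$Cd^me^{(C_1-B)\ell}+P_y(|Z_\ell|>e^\ell)\le CW(y)e^{-\ell}.$$

None of these constants depends on $m_0$. Choose first $m_0$ large and then $\eta$ small. Each term in (3.6) is then at most $W(y)m^{-A}/3$. As $M\ge1$, the induction is complete. □

## 4. Convergence in $L_1$

Let $\hat T$ be the transition operator of the bootstrap chain, and let $\delta_y$ be the point mass at $y$. As a device for the proofs, take a Schwartz function $k$ whose Fourier transform is one on $[-1,1]$ and zero outside $[-2,2]$. Let $K_\ell$ denote convolution with $e^{C_1\ell}k(e^{C_1\ell}\,\cdot)$, and put $\Delta_\ell=K_{\ell+1}-K_\ell$. These operators are uniformly bounded from finite signed measures to $L_1$.

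Consider an $\eta$-admissible chain with $\eta$ small, a large $\ell$, and $|z|\le e^\ell$. Fourier inversion and (2.4) give
$$\|\Delta_\ell\sigma_{\ell,z}\|_\infty\le Ce^{(C_1-B)\ell}\le Ce^{-3\ell},$$
while (3.1) gives $\|\Delta_\ell\sigma_{\ell,z}\|_W\le Ce^\ell$. Splitting the line at $\pm e^{2\ell}$, we obtain $\|\Delta_\ell\sigma_{\ell,z}\|_1\le Ce^{-\ell}$.

The law of $Z_{2\ell}$ is a mixture of these measures $\sigma_{\ell,z}$ plus a remainder of mass at most $E_y(1-\Psi_\ell^*)+P_y(|Z_\ell|>e^\ell)$. By Lemmas 3 and 4, this mass is at most $CW(y)\ell^{1-A/16}$.

Since $\max_j|\hat X_j-X_j|=o_p(1)$, Lemma 2 shows that, for $\ell_0$ and then $n$ large, $(\hat\vartheta,\hat P)$ is $\eta$-admissible with probability as close to one as we like. As $A$ is arbitrary, we have proved that
$$\sup_{\ell\ge1}\sup_y\ \ell^a\,\|\Delta_\ell\hat T^{2\ell}\delta_y\|_1/W(y)=O_p(1)\qquad\text{for every }a>0.\tag{4.1}$$

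We also need some facts on the density $s_\tau$ of $r_\tau(Y_0)$. Define
$$v_n=\begin{cases}n^{-1/2},&\kappa=1,\\ (\log n/n)^{1/2},&\kappa=2,\\ n^{-1/\kappa},&\kappa\ge3.\end{cases}$$
Write $s_\tau=s^1+s^2$, where $s^1$ and $s^2$ are the images under $r_\tau$ of $g\mathbf 1(|r_\tau'|>\delta)$ and $g\mathbf 1(|r_\tau'|\le\delta)$. The function $s^1$ is a sum of boundedly many monotone reparametrizations of $g/|r_\tau'|$, and $g$ inherits bounded variation from $f$. So (2.1) gives, for small $\delta$,
$$\|s^2\|_1\le C\delta^{1/(\bar\kappa-1)},\qquad\operatorname{var}(s^1)\le C\delta^{-2},\qquad\|Ws^1\|_2^2\le C\int_{|r_\tau'|>\delta}\frac{W^2g^2}{|r_\tau'|},\tag{4.2}$$
where $\operatorname{var}$ is the total variation of a function. If $\kappa=1$, then $s^2=0$. For $\delta=n^{-1+1/\bar\kappa}$ we obtain, uniformly in $\tau$,
$$\|s^2\|_1\le Cv_n,\qquad\operatorname{var}(s^1)\le Cn^2,\qquad\|Ws^1\|_2\le Cn^{1/2}v_n.\tag{4.3}$$

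**Theorem 1.** *Assume (R), (F) and (L), and let $\hat\vartheta-\vartheta=O_p(n^{-1/2})$. With probability tending to one, the bootstrap chain has exactly one stationary law, and this law has a density $\hat g$. For every $\varepsilon>0$,*
$$\|\hat g-g\|_1=O_p(n^{-1/\bar\kappa+\varepsilon}).$$

*Proof.* The bootstrap chain is a Feller chain that satisfies (3.1), so it has a stationary law. Let $\mu$ be any stationary law. All bounds below are uniform in $\mu$.

By (3.1) and truncation, $\int W\,d\mu\le C$ with probability tending to one. Since $\mu=\hat T^{2\ell}\mu$, (4.1) shows that, with probability tending to one, $K_\ell\mu$ converges in $L_1$ as $\ell\to\infty$. It also converges weakly to $\mu$. Hence $\mu$ has a density, and
$$\sup_{L\ge1}L^a\|\mu-K_L\mu\|_1=O_p(1)\qquad\text{for every }a>0 .\tag{4.4}$$

Put $L=\lceil n^\varepsilon\rceil$ and $m=3L$. We claim that
$$\sup_{|y|\le n}\|K_L\hat T^m\delta_y-g\|_1=o_p(1).\tag{4.5}$$
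For $|y|\le n$ and $j\ge L$, (3.1) gives $\|\hat T^j\delta_y\|_W\le C$. Write $K_L=K_J+\sum_{J\le\ell<L}\Delta_\ell$ with $J$ fixed. By (4.1), the sum contributes $O_p(1)/J$, where the $O_p(1)$ term does not depend on $J$. The operator $K_J$ maps bounded functions to bounded Lipschitz functions. So (3.3) gives $\|K_J(\hat T^m\delta_y-g)\|_1=o_p(1)$, uniformly in $|y|\le n$. Finally $\|K_Jg-g\|_1\to0$ as $J\to\infty$. This proves (4.5).

Let $u=\mu-g$ and $h=\hat Tg-g$. Stationarity gives
$$u=\hat T^mu+\sum_{i<m}\hat T^ih .$$
By (4.4) and the bounded variation of $g$, we have $\|u-K_Lu\|_1=O_p(1/n)$. Since $u$ has mass zero,
$$K_L\hat T^mu=\int(K_L\hat T^m\delta_y-g)\,u(y)\,dy .$$
Moreover $\int_{|y|>n}|u|=O_p(1/n)$. With (4.5) we obtain
$$\Big\|u-K_L\sum_{i<m}\hat T^ih\Big\|_1\le o_p(1)\|u\|_1+O_p(1/n).\tag{4.6}$$
As $\hat T$ does not increase the $L_1$-norm, it follows that $\|u\|_1=O_p(n^\varepsilon\|h\|_1+1/n)$.

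It remains to bound
$$h=(\hat P-P)*s_{\hat\vartheta}+f*(s_{\hat\vartheta}-s_\vartheta).$$
The second term is $O_p(n^{-1/2})$ in $L_1$, because $\|f*(s_\tau-s_\vartheta)\|_1\le\operatorname{var}(f)\int|r_\tau-r_\vartheta|g$.

For the first term, let $\varphi$ be the characteristic function of $P$ and put $R_j=X_j(\tau)-X_j$, a function of $Y_{j-1}$. Then
$$\frac1n\sum_je^{i\omega X_j(\tau)}-\varphi(\omega)=\frac1n\sum_je^{i\omega R_j}\big(e^{i\omega X_j}-\varphi(\omega)\big)+\frac{\varphi(\omega)}n\sum_j\big(e^{i\omega R_j}-1\big).$$
This is $O_p(n^{-1/2}\log n)$, uniformly in $\tau\in\Theta_n$ and $|\omega|\le n^5$. For the first average on the right, which is a martingale with bounded increments, use Azuma's inequality on a net of polynomial size. For the second, use $|\omega\varphi(\omega)|\le\operatorname{var}(f)$.

Split $s_{\hat\vartheta}$ as in (4.3). The Fourier transform of $s^1$ is at most $Cn^2/|\omega|$, so Plancherel's theorem gives
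$$\|(\hat P-P)*s^1\|_2=O_p(v_n\log n).$$
Use the Cauchy–Schwarz inequality on $[-n^\varepsilon,n^\varepsilon]$, and moments of high order outside this interval. Together with $\|s^2\|_1\le Cv_n$, this yields $\|h\|_1=O_p(n^\varepsilon v_n)$. As $\varepsilon$ is arbitrary, the stated rate holds for all stationary laws simultaneously.

Suppose there were two stationary laws. The normalized positive and negative parts of their difference would be mutually singular stationary laws. They cannot both be within $L_1$-distance $1/2$ of $g$. This proves uniqueness. □

**Remark 1.** Condition (L) is automatic if $r_\vartheta$ is one-to-one, however large its slope. Adding the independent innovation strictly increases the differential entropy $H$, so
$$H(Y_0)=H(Y_1)>H(r_\vartheta(Y_0))=H(Y_0)+\chi .$$
Here $H(Y_0)$ is finite because $g$ is bounded and has a second moment. Thus $\chi<0$. For functions that are not one-to-one, the case $\chi=0$ remains open.

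**Remark 2.** Positive exponents occur. Take $f$ standard normal and $r(y)=y/2+e^{-y^2}\sin(by)$. This function is analytic and satisfies (R). On $[-1,1]$ the density $g$ is bounded below uniformly in $b$, so $\int g\log^+|r'|\ge c\log b$ for large $b$. For $y^2\ge\log(8b)$ we have $|r'|\ge1/4$. Elsewhere, van der Corput's estimate on each period shows that the negative part of $\log|r'|$ has integral $O((\log b)^{1/2})$. Hence $\chi\to\infty$ as $b\to\infty$.

**Remark 3.** Some restriction on flatness is necessary. Let $r$ be known and constant on a non-degenerate interval $I$. Any stationary law $\mu$ of the bootstrap chain then has atoms of total mass at least $\mu(I)$. It therefore cannot approach $g$ in total variation.

## 5. Exact rates

Now suppose that $r=r_\vartheta$ is known. Then $\hat\vartheta=\vartheta$, and the residuals are the innovations. With $s=s_\vartheta$, the function $h=\hat Tg-g$ becomes
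$$h(y)=\frac1n\sum_{j=1}^n\big(s(y-X_j)-g(y)\big).$$
By (3.2), the operator $G=\sum_{i\ge0}T^i$ is bounded in the norm $\|\cdot\|_W$ on functions of integral zero. Put $\zeta_x=G(s(\cdot-x)-g)$.

**Theorem 2.** *Assume (R), (F) and (L), and let $\hat\vartheta=\vartheta$. Then*
$$\Big\|\hat g-g-\frac1n\sum_{j=1}^n\zeta_{X_j}\Big\|_1=o_p(v_n).\tag{5.1}$$
*If $\kappa=1$, then $n^{1/2}(\hat g-g)$ converges weakly in $L_1$ to the centered Gaussian element with the covariance of $\zeta_{X_1}$. If $\kappa\ge2$, then $\|\hat g-g\|_1/E\|h\|_1\to1$ in probability, and $cv_n\le E\|h\|_1\le Cv_n$ for some $c,C>0$ and all large $n$.*

*Proof.* We first study the linear term $Gh$. Let $U_x$ map the density of a random variable $Z$ to that of $r(Z)+x$, and put $w_j(\cdot,x)=T^jU_xg$. Then $Ew_j(y,X_1)=g(y)$. We have $w_0(y,x)=s(y-x)$, and $w_j\le\|f\|_\infty$ for $j\ge1$. The variance of $w_1(y,X_1)$ is thus at most $Cg(y)$, and
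$$E\|Th\|_W\le Cn^{-1/2}\int Wg^{1/2}\le Cn^{-1/2}.$$
Hence
$$\|Gh-h\|_1=O_p(n^{-1/2}).\tag{5.2}$$
By (4.3) and the Cauchy–Schwarz inequality,
$$E\|h\|_1\le2\|s^2\|_1+n^{-1/2}\int\big(Es^1(y-X_1)^2\big)^{1/2}dy\le Cv_n+Cn^{-1/2}\|Ws^1\|_2\le Cv_n .$$

Next we show that, uniformly in $j\ge0$,
$$E\|(\hat T-T)T^jh\|_1\le Cn^{-3/(2\bar\kappa)}.\tag{5.3}$$
The function on the left equals
$$n^{-2}\sum_{i,l}(U_{X_i}-T)T^j(U_{X_l}-T)g .$$
The diagonal terms contribute at most $4/n$ to its norm. At a point $y$, the other terms form a degenerate U-statistic $V_j(y)$. Its kernel is the doubly centered version of
$$k_j(y;x,x')=\sum_{z:\,r(z)=y-x}w_j(z,x')/|r'(z)| .$$

Let $1<p<\bar\kappa/(\bar\kappa-1)$. By (2.1), $|r'|^{1-p}$ is locally integrable. Each point has at most $d$ preimages, and $|r'|$ is bounded below outside a compact set. A change of variables therefore gives
$$\sup_yE\Big(\sum_{z:\,r(z)=y-X_1}|r'(z)|^{-1}\Big)^p<\infty .$$
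This implies first that $Ew_j(z,X_2)^p\le C$ for all $j$ and $z$, and then that $Ek_j(y;X_1,X_2)^p\le C$.

For martingale differences and $1<p\le2$, Burkholder's inequality gives $E|\sum d_i|^p\le C\sum E|d_i|^p$. Applying it in each of the two indices yields $E|V_j(y)|\le Cn^{2/p-2}$. Also $E|V_j(y)|\le4g(y)$. Use the first bound for $|y|\le n^{\varepsilon}$ and the second elsewhere. With $p$ close to its upper limit and $\varepsilon$ small, this proves (5.3).

Take $L=\lceil n^\varepsilon\rceil$ and $m=3L$ with $\varepsilon<1/(4\bar\kappa)$. The identity $\hat T^i-T^i=\sum_{j<i}\hat T^{i-1-j}(\hat T-T)T^j$ and (5.3) give
$$\Big\|\sum_{i<m}(\hat T^i-T^i)h\Big\|_1=O_p(m^2n^{-3/(2\bar\kappa)})=o_p(v_n).$$
By (3.2), the norm of $\sum_{i\ge m}T^ih$ is $O_p(1/n)$. So is that of $Gh-K_LGh$. To see this, write $Gh=h+TGh$. For $h$, apply (4.2) with $\delta=n^{-\bar\kappa}$. For the other term, use $\operatorname{var}(TGh)\le\operatorname{var}(f)\|Gh\|_1$. Now (4.6) gives
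$$\|\hat g-g-Gh\|_1\le o_p(1)\|\hat g-g\|_1+o_p(v_n).$$
Since $\|Gh\|_1=O_p(v_n)$, this proves (5.1).

Let $\kappa=1$. Then $s$ is bounded, so the standard deviation of $W(y)s(y-X_1)$ is integrable in $y$. This is sufficient for the central limit theorem in $L_1$; see Ledoux and Talagrand (1991, Chapter 10). Thus $n^{1/2}h$ converges weakly for the norm $\|\cdot\|_W$. Applying the bounded operator $G$ gives the Gaussian limit.

Let $\kappa\ge2$. Then $n^{-1/2}=o(v_n)$, and (5.1) and (5.2) give $\|\hat g-g\|_1=\|h\|_1+o_p(v_n)$. Changing one innovation changes $\|h\|_1$ by at most $2/n$. By the Efron–Stein inequality, $\|h\|_1=E\|h\|_1+O_p(n^{-1/2})$. It remains to bound $E\|h\|_1$ from below.

By the minimality of $\kappa$, there is a point $z_0$ at which the first non-vanishing derivative of $r$ has order $\kappa$. As $g$ is continuous and positive, $s(z)\ge c|z-r(z_0)|^{1/\kappa-1}$ on a one-sided neighborhood of $r(z_0)$. With $p_0=\kappa/(\kappa-1)$, it follows that
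$$\Pr(s(y-X_1)>x)\ge cx^{-p_0},\qquad x\ge1,\ |y|\le1 .$$
For $|y|\le1$, let
$$S=\sum_{j=1}^n\min\big\{(s(y-X_j)-g(y))^2,\,n^{2/p_0}\big\}.$$
Integrating the tail bound gives $ES\ge c(nv_n)^2\ge cn^{2/p_0}$. The variance of $S$ is at most $n^{2/p_0}ES\le C(ES)^2$. The Marcinkiewicz–Zygmund and Paley–Zygmund inequalities now give
$$nE|h(y)|\ge cES^{1/2}\ge cnv_n .$$
Integration over $|y|\le1$ completes the proof. □

**Remark 4.** The slower rates come from the poles of $s$ at the critical values of $r$. Schick and Wefelmeyer (2009) found that such poles also slow down kernel-based estimators for sums of powers of observations. Theorem 2 gives the rate of $\hat g$; it is not a minimax lower bound.

**Remark 5.** If the known function $r$ has a critical point $z_0$, there is no version of these results in $C_0(\mathbb R)$. Suppose $\|\hat g-g\|_\infty<g(z_0)/2$. Then $\hat g$ is bounded away from zero near $z_0$. The inequality $\hat g\ge n^{-1}U_{X_1}\hat g$ then makes $\hat g$ unbounded near $r(z_0)+X_1$, which is a contradiction.

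## References

Bárány, B., Simon, K., Solomyak, B. and Śpiewak, A. (2022). Typical absolute continuity for classes of dynamically defined measures. *Adv. Math.* **399**, 108258.

Benedicks, M. and Carleson, L. (1985). On iterations of $1-ax^2$ on $(-1,1)$. *Ann. of Math.* **122**, 1–25.

Brown, A., Lee, H., Obata, D. and Ruan, Y. (2024). Absolute continuity of stationary measures. Preprint.

Chang, C. C. and Politis, D. N. (2011). Bootstrap with larger resample size for root-n consistent density estimation with time series data. *Statist. Probab. Lett.* **81**, 652–661.

DeWitt, J. and Dolgopyat, D. (2025). Conservative coexpanding on average diffeomorphisms. arXiv:2503.06855.

Franke, J., Kreiss, J.-P., Mammen, E. and Neumann, M. H. (2002). Properties of the nonparametric autoregressive bootstrap. *J. Time Ser. Anal.* **23**, 555–585.

Frees, E. W. (1994). Estimating densities of functions of observations. *J. Amer. Statist. Assoc.* **89**, 517–525.

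Giné, E. and Mason, D. M. (2007). On local U-statistic processes and the estimation of densities of functions of several sample variables. *Ann. Statist.* **35**, 1105–1145.

Goverse, V. P. H. and Kleptsyn, V. (2026). Atomic physical measures for non-invertible random dynamical systems. arXiv:2607.11421.

Jakobson, M. V. (1981). Absolutely continuous invariant measures for one-parameter families of one-dimensional maps. *Comm. Math. Phys.* **81**, 39–88.

Kim, K. H., Zhang, T. and Wu, W. B. (2015). Parametric specification test for nonlinear autoregressive models. *Econometric Theory* **31**, 1078–1101.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

Meyn, S. P. and Tweedie, R. L. (1993). *Markov Chains and Stochastic Stability.* Springer, London.

Peres, Y. and Schlag, W. (2000). Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Math. J.* **102**, 193–251.

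Pliss, V. A. (1972). On a conjecture of Smale. *Differ. Uravn.* **8**, 268–282.

Schick, A. and Wefelmeyer, W. (2004). Root n consistent density estimators for sums of independent random variables. *J. Nonparametr. Stat.* **16**, 925–935.

Schick, A. and Wefelmeyer, W. (2007). Uniformly root-n consistent density estimators for weakly dependent invertible linear processes. *Ann. Statist.* **35**, 815–843.

Schick, A. and Wefelmeyer, W. (2009). Convergence rates of density estimators for sums of powers of observations. *Metrika* **69**, 249–264.

Solomyak, B. (1995). On the random series $\sum\pm\lambda^n$ (an Erdős problem). *Ann. of Math.* **142**, 611–625.

Truquet, L. (2019). Root-n consistent estimation of the marginal density in semiparametric autoregressive time series models. *Bernoulli* **25**, 2107–2136.

Tsujii, M. (2005). Physical measures for partially hyperbolic surface endomorphisms. *Acta Math.* **194**, 37–132.
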